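\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Pure Equilibrium and Tractable Welfare\\ in Anchored Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study network games in which each relationship produces a payoff that depends on the strategies of its members and is divided among them in fixed, possibly unequal, shares. The payoff functions come from a fixed finite set of rational tables that is \emph{anchored}, meaning closed under fixing arguments. For every such set, we prove that a pure Nash equilibrium exists on all networks and for all shares if and only if the basic linear programming relaxation of welfare maximization is always exact. Unless $\mathrm{P}=\mathrm{NP}$, stability is therefore guaranteed precisely when the social optimum can be computed in polynomial time. Both properties are equivalent to a local form of supermodularity that is easy to test. When it holds, a central authority can lead the players to an equilibrium in polynomially many best responses, by offering all of them the same subsidy and gradually withdrawing it. When it fails, deciding whether an equilibrium exists is NP-complete, even for shares within any fixed factor $\gamma>1$ of each other. As an application, we show that a finite metric guarantees pure equilibria in all directed discrete preference games exactly when it is orientable modular.
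\end{abstract}

\section{Introduction}

Agents who benefit from making compatible choices rarely benefit equally. A small supplier may gain far more from a common standard than its large customer does. Anshelevich and Sekar~\cite{AS} modelled such situations by \emph{social coordination games}. Each player has intrinsic preferences over a common set of strategies, and two players who choose the same strategy split a reward in a fixed ratio. A central authority that wants to guide these players faces two obstacles.

\begin{enumerate}
\item \textbf{Hardness of the Optimum.} With two strategies, maximizing social welfare is a minimum cut problem. With three or more it is Multiway Cut, which is NP-hard.
\item \textbf{Absence of Stable Solutions.} With two strategies, a pure Nash equilibrium exists however the rewards are split. With three, there are instances in which some player always wants to move.
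\end{enumerate}

The two obstacles appear at the same point. This also happens in discrete preference games~\cite{CKO}, where strategies are points of a metric space and players want to be close to their neighbors. For trees and grids, the optimum is easy to compute and equilibria exist on every directed network. For the metric of $K_{3,3}$, both statements fail~\cite{Hirai,Karzanov,Lol}.

There is no evident reason for this agreement. Social welfare does not depend on the shares at all, while the existence of equilibrium is in question only because the shares are unequal. Moreover, equilibrium concerns deviations by one player, whereas an optimum must beat every joint deviation. We show that the agreement is nevertheless a general law, valid for any finite number of strategies and for relationships of any bounded size, provided that players can be anchored.

\subsubsection*{Formalizing the Model}

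Let $D$ be a set of $m$ strategies. A \emph{language} $\Gamma$ is a finite set of functions $f:D^r\to\mathbb{Q}$, where the arity $r\ge1$ may depend on $f$. It is \emph{anchored} if fixing some, but not all, arguments of a member of $\Gamma$ always gives a member of $\Gamma$. This amounts to allowing participants whose strategies are fixed, like the anchored nodes that represent intrinsic preferences in~\cite{AS}.

A \emph{$\Gamma$-game} has $n$ players, each choosing a strategy $s_i\in D$, and a finite list of \emph{relationships}. A relationship $e$ consists of a tuple of distinct players, a function $f_e\in\Gamma$ of matching arity, a weight $w_e\ge0$, and shares $\gamma^e_i\ge 0$ with $\sum_{i\in e}\gamma_i^e=1$. All these numbers are rational. The utility of player $i$ and the social welfare are
\[
u_i(s)=\sum_{e\ni i}\gamma_i^e\,w_ef_e(s_e),\qquad u(s)=\sum_i u_i(s)=\sum_e w_ef_e(s_e).
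\]
By an \emph{equilibrium} we always mean a pure Nash equilibrium. As in~\cite{AS}, the \emph{imbalance} of a game is the largest ratio between two shares of one relationship. We take it to be infinite if some share is zero. A \emph{ring game} has only relationships of one or two players, and those of two players form a single cycle.

Let $\OPT=\max_s u(s)$. The \emph{basic LP relaxation} chooses a distribution $\mu_i$ on $D$ for each player and a distribution $\lambda_e$ on $D^e$ for each relationship, such that the marginal of $\lambda_e$ at each $i\in e$ is $\mu_i$. Its value is
\[
\LP=\max\sum_e w_e\sum_{z\in D^e}\lambda_e(z)f_e(z)\ \ge\ \OPT .
\]
In statements about the complexity of $\Gamma$-games, the language $\Gamma$ is fixed.

\subsection{Our Contributions}

Informally, two strategies are \emph{adjacent} if a small generic change in a player's surroundings can switch her best response from one to the other. A language is \emph{locally supermodular} if the adjacent pairs can be oriented so that a forward step by one player never makes a forward step by another less attractive. Section~\ref{sec:prelim} gives the exact definitions. Our main result is the following.

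\begin{theorem}\label{thm:main}
Let $\Gamma$ be an anchored language and let $1<\gamma\le\infty$. The following are equivalent.
\begin{enumerate}
\item Every $\Gamma$-game has an equilibrium.
\item Every ring game over $\Gamma$ with imbalance at most $\gamma$ has an equilibrium.
\item Every $\Gamma$-game satisfies $\LP=\OPT$.
\item $\Gamma$ is locally supermodular.
\end{enumerate}
If these conditions hold, an equilibrium and a social optimum can each be computed in polynomial time. If they fail, maximizing welfare is NP-hard, and it is NP-complete to decide whether a $\Gamma$-game with imbalance at most $\gamma$ has an equilibrium.
\end{theorem}

The restriction $\gamma>1$ is necessary, since with equal shares $\sum_e w_ef_e(s_e)/|e|$ is a potential function. The theorem follows from three results, which we prove without using the known classification of constraint languages.

\begin{itemize}
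\item (Theorem~\ref{thm:exist}) If $\Gamma$ is locally supermodular, best responses under a vanishing common subsidy reach an exact equilibrium in $O(nL)$ moves, where $L$ is the input length.
\item (Theorem~\ref{thm:lp}) If $\Gamma$ is locally supermodular, then $\LP=\OPT$. This is the main step, as it derives global optimality from information about individual best responses.
\item (Theorem~\ref{thm:hard}) If $\Gamma$ is not locally supermodular, then conditions 2 and 3 fail and both problems are hard.
\end{itemize}

\textbf{Applications.} Lolakapuri et al.~\cite{Lol} computed equilibria of directed discrete preference games on trees and on products of paths, and asked for which other metrics this can be done efficiently. We answer the question for directed networks and a fixed metric. Equilibria are guaranteed, and can be found in polynomial time, if the metric is orientable modular. For every other metric their existence is NP-complete (Theorem~\ref{thm:metric}).

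One direction of the main theorem needs no anchors. Every language whose valued constraint satisfaction problem is solved by the basic LP guarantees equilibria (Corollary~\ref{cor:core}). The converse is false without anchors.

\subsection{Related Work}

\textbf{Coordination with unequal shares.} Our model extends the pairwise and hypergraph games of~\cite{AS} to arbitrary payoff tables. Apt, Simon and Wojtczak~\cite{ASW} showed that the existence of equilibrium is NP-complete in directed coordination games with individual strategy sets. Discrete preference games were introduced in~\cite{CKO}, and their complexity was studied in~\cite{IK,Lol}. Another line of work asks which \emph{sharing rules} guarantee stability or convergence, and arrives at generalized weighted Shapley values~\cite{GMW,KS}. We ask which \emph{payoff functions} guarantee stability for all shares.

The classical existence theorem that needs no potential function is that of Topkis~\cite{Topkis} for supermodular games. Each phase of our algorithm is his monotone iteration. In our setting, however, the strategies need not form a lattice or have a least element from which to start.

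\textbf{Valued constraint satisfaction.} Up to a change of sign, welfare maximization in our model is a finite-valued constraint satisfaction problem. Thapper and \v{Z}ivn\'y~\cite{TZ} proved that each such problem is either solved by the basic LP or NP-hard, and the first case is characterized by symmetric fractional polymorphisms~\cite{KTZ}. The dichotomy for welfare alone is thus their result. For metrics it is due to Karzanov~\cite{Karzanov} and Hirai~\cite{Hirai}. To our knowledge, the equivalence with the existence of equilibria is new.

Two of our tools have close ancestors in this literature. Graphs on ordered pairs of labels are used in~\cite{JKT,KZ}, and hyperplane arrangements of unary functions in~\cite{TZ}. Those arguments work with all the functions obtainable by optimizing jointly over auxiliary variables. Such gadgets are not available in a game, where auxiliary players optimize only for themselves. Our criterion uses just the unary and binary members of $\Gamma$, and so its sufficiency needs a different proof.

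\textbf{Sources of the method.} That proof views fractional solutions as solutions on a covering network, as in~\cite{Ruozzi,VK}. It then spreads the cover over a connected space, in the spirit of spatial coupling~\cite{KRU}. Its central step is modelled on the theorem of Kishimoto and Weinberger~\cite{KW} that stable states of cooperative reaction-diffusion systems on convex domains are constant.

\section{Preliminaries and Warm-up Examples}\label{sec:prelim}

Through Section~\ref{sec:hard}, $\Gamma$ is anchored. If two strategies have the same value under every unary member of $\Gamma$, they are interchangeable in every argument of every member. We merge such strategies, which affects neither $\OPT$, $\LP$ nor the existence of equilibria. If one strategy remains, everything is trivial, so we assume $m\ge2$.

\textbf{The Cone of Preferences.} Let $P\subseteq\R^D$ be the cone of nonnegative combinations of unary members of $\Gamma$. Because $\Gamma$ is anchored, $u_i(\cdot,s_{-i})\in P$ for every player and profile. Let $V$ be the linear span of $P$, let $k=\dim V$, and let $P^\circ$ be the interior of $P$ in $V$. Note that $P+P^\circ\subseteq P^\circ$.

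For $a\neq b$, the set $H_{ab}=\{v\in V:v(a)=v(b)\}$ is a hyperplane of $V$, which we call a \emph{wall}. Different pairs may define the same wall. A vector on no wall has a unique maximizer in $D$. Let
\[
R_a=\{v\in P: v(a)\ge v(c)\text{ for all }c\in D\}.
\]
The strategy $a$ is \emph{essential} if $\dim R_a=k$. Two distinct essential strategies $a,b$ are \emph{adjacent} if $\dim(R_a\cap R_b)=k-1$. For a binary function $f$ and ordered pairs $\alpha=(a,b)$ and $\alpha'=(a',b')$, the \emph{mixed difference} is
\[
\Delta f(\alpha,\alpha')=f(b,b')-f(a,b')-f(b,a')+f(a,a').
\]

\begin{definition}
$\Gamma$ is \emph{locally supermodular} if each adjacent pair can be oriented as an \emph{arc} so that $\Delta f(\alpha,\alpha')\ge0$ for all binary $f\in\Gamma$ and all arcs $\alpha,\alpha'$, equal or not. We call such an orientation \emph{valid}.
\end{definition}

The condition can be tested in time polynomial in the tables of $\Gamma$. The adjacent pairs are found by linear programming, and each nonzero mixed difference imposes one parity equation on the orientation.

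Call a segment in $V$ \emph{generic} if its ends lie on no wall and none of its points lies on two different walls. Almost every translate of a segment is generic, because the exceptional translations lie in finitely many proper affine subspaces. The following facts are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:adj}
\begin{itemize}
\item[(a)] Along a generic segment in $P^\circ$ from $v$ to $v'$, every change of maximizer is between adjacent strategies. At a change from $a$ to $b$ we have $(v'-v)(b)>(v'-v)(a)$.
\item[(b)] If $a,b$ are adjacent, both maximize some rational $p\in P^\circ$ with the following property. Each maximizer $c$ of $p$ has a rational \emph{spin} $\sigma(c)\in[-1,1]$ such that
\[
v(c)=\tfrac{1-\sigma(c)}2\,v(a)+\tfrac{1+\sigma(c)}2\,v(b)\qquad\text{for all }v\in V.
\]
\item[(c)] If distinct essential strategies $a,b$ are the only maximizers of some $p\in P$, then they are adjacent.
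\end{itemize}
\end{lemma}

\begin{example}[Social coordination]
The games of~\cite{AS} use $f(x,y)=\mathbf 1[x=y]$ and its anchored versions. Here $P$ is the nonnegative orthant, and all pairs are adjacent. For $m=2$ the only mixed difference equals $2$. For $m\ge3$ every orientation contains a path $a\to b\to c$, and $\Delta f((a,b),(b,c))=-1$. This one inequality accounts for both obstacles in the introduction.
\end{example}

\begin{example}[A compromise strategy]
Let $d$ be the metric of a star with center $0$, unit edges and at least three leaves. Let $\Gamma$ consist of $-d$ and its anchored versions. For distinct leaves $a,b$, every $v\in P$ satisfies $2v(0)\ge v(a)+v(b)$. So the center maximizes $v$ whenever two leaves do, and Lemma~\ref{lem:adj}(b) with $v=-d(\cdot,0)$ shows that no two leaves are adjacent. Orient all adjacent pairs away from the center. The mixed differences are $2-d(a,b)\ge0$, so $\Gamma$ is locally supermodular. No linear order makes $-d$ supermodular, since on the leaves it is an affine image of the payoff in the first example.
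\end{example}

\section{Existence and Computation of Stable Solutions}\label{sec:exist}

In this section $\Gamma$ is locally supermodular. A \emph{subsidy} is a vector $\eta\in P$, and it pays $\eta(a)$ to every player who chooses $a$. Under a suitable large subsidy all players choose the same strategy. We will withdraw the subsidy in steps, each of which pushes all players in one direction along the arcs.

Fix a rational $v_0\in P^\circ$ that lies on no wall. For $v\in P$, let $\br(v)$ be the maximizer of $v$ with the largest value of $v_0$.

\begin{lemma}\label{lem:height}
There are a valid orientation and a rational $h\in V$ such that both $h$ and $h+v_0$ increase strictly along every arc.
\end{lemma}
\begin{proof}
Start with any valid orientation, and let
\[
h_0=\sum_{f\in\Gamma\text{ binary}}\ \sum_{\text{arcs }(a',b')}\big(f(\cdot,b')-f(\cdot,a')+f(b',\cdot)-f(a',\cdot)\big)\in V.
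\]
For an arc $(a,b)$, the number $h_0(b)-h_0(a)$ is a sum of nonnegative terms that includes every mixed difference involving this arc. If it is zero, all of these vanish and the direction of the arc is irrelevant. Direct all such arcs toward the larger value of $v_0$, and take $h=Mh_0+v_0$ for a large integer $M$.
\end{proof}

Fix this orientation, and write $a\preceq b$ if a directed path, possibly empty, leads from $a$ to $b$. By Lemma~\ref{lem:height} this is a partial order. We order profiles coordinatewise. The best-response map under the subsidy $\eta$ is given by $B^\eta_i(s)=\br(u_i(\cdot,s_{-i})+\eta)$.

\begin{lemma}\label{lem:mono}
Suppose that $s\preceq s'$, that $\eta,\eta'\in P$, and that $\eta'-\eta$ is nondecreasing along arcs. Then $B^\eta(s)\preceq B^{\eta'}(s')$.
\end{lemma}
\begin{proof}
Put $v=u_i(\cdot,s_{-i})+\eta$ and $v'=u_i(\cdot,s'_{-i})+\eta'$. We can pass from $s_{-i}$ to $s'_{-i}$ by moving one player along one arc at a time. For an arc $(a,b)$, each such move changes $u_i(b,\cdot)-u_i(a,\cdot)$ by a nonnegative combination of mixed differences of binary members of $\Gamma$. Hence $v'-v$ is nondecreasing along arcs.

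For small $\delta>0$, the segment from $v+\delta v_0$ to $v'+\delta v_0$ lies in $P^\circ$, and its ends have the unique maximizers $\br(v)$ and $\br(v')$. A small translation makes it generic and preserves these facts. By Lemma~\ref{lem:adj}(a), each change of maximizer along it is between adjacent strategies and strictly increases $v'-v$. Each change therefore follows an arc forward, and $\br(v)\preceq\br(v')$.
\end{proof}

Fix a rational $c\in(0,1)$ with $v_0+ch\in P$. It depends only on $\Gamma$. Given a game of input length $L$, choose positive integers $W,Q$ of $O(L)$ bits such that all differences of utilities are multiples of $1/Q$ and have absolute value at most $W$. To \emph{settle under $\eta$} means the following: while some player has $s_i\ne B^\eta_i(s)$, set $s_i=B^\eta_i(s)$.

\begin{algorithm}[htbp]
\caption{Withdrawing a common subsidy}\label{alg}
\begin{algorithmic}[1]
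\STATE Put every player at $\br(v_0)$, and set $t=2W/\min_{a\ne b}|v_0(a)-v_0(b)|$.
\WHILE{$t\cdot\max_{a,b}|v_0(a)-v_0(b)|\ge 1/Q$}
\STATE Settle under $t(v_0+ch)$.
\STATE Replace $t$ by $(1-c)t$, and settle under $tv_0$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exist}
If the anchored language $\Gamma$ is locally supermodular, then Algorithm~\ref{alg} reaches an equilibrium of any $\Gamma$-game after $O(nL)$ moves and runs in polynomial time.
\end{theorem}
\begin{proof}
We show that $s=B^{tv_0}(s)$ each time the loop condition is tested. Initially this holds because the subsidy outweighs all differences of utilities.

Line 3 adds $tch$ to the subsidy. By Lemma~\ref{lem:mono}, the new best-response map $B$ satisfies $s\preceq B(s)$. A move from $s$ to $s'$ preserves this property, since $s\preceq s'\preceq B(s)\preceq B(s')$. Thus every move raises the mover's value of $h$, and the players settle within $n(m-1)$ moves.

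Line 4 subtracts $tc(h+v_0)$ from the subsidy, with $t$ its old value. Now $B(s)\preceq s$, and the same argument applies with the order reversed. This restores the invariant.

The loop is executed $O(L)$ times, and $t$ always has $O(L)$ bits. At the end, the subsidies of any two strategies differ by less than $1/Q$. A best response with the subsidy is then also a best response without it.
\end{proof}

\section{Maximizing Social Welfare}\label{sec:lp}

We now come to the main step. For supermodular payoffs on a lattice, one compares two solutions by taking their meet and join. Local supermodularity allows such a comparison only if every player's two strategies are equal or adjacent, and the strategies in a fractional solution can be far apart.

\begin{theorem}\label{thm:lp}
If the anchored language $\Gamma$ is locally supermodular, then $\LP=\OPT$ in every $\Gamma$-game, and a social optimum can be computed in polynomial time.
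\end{theorem}

\emph{(Proof Sketch)} The complete proof is in Appendix~\ref{app:lp}. An optimal fractional solution with denominator $q$ is an integral solution for $q$ copies of each player, where every relationship matches the copies by permutations. We regard these permutations as elements of the unitary group $G$, which is compact and connected. We place copies of each player at every point of $G$, blur the relationships slightly, and give each copy a small random subsidy. The best welfare in this continuous game is at least $\LP$, up to a small error.

The permutations act on the left, so the continuous game is invariant under right translations. Compare an optimal solution with its translate by a distance $\varepsilon$, which is also optimal. All but an $O(\varepsilon^2)$ fraction of the copies have equal or adjacent strategies in the two solutions, so a meet and a join now make sense. They would improve the welfare unless the interaction between forward and backward steps were $O(\varepsilon^3)$. But the forward and backward steps cancel on average, so all the interactions between steps are $O(\varepsilon^3)$. It follows that only an $O(\varepsilon^{3/2})$ fraction of the copies change strategy at all.

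Since $3/2>1$ and $G$ is connected, the optimal solution is constant on $G$. It is then an ordinary profile of independent mixed strategies, whose welfare is at most $\OPT$. $\blacksquare$

\section{Non-existence and Hardness}\label{sec:hard}

Suppose now that $\Gamma$ is not locally supermodular. Orient the adjacent pairs arbitrarily. Every other orientation is given by one sign per pair, and each nonzero mixed difference prescribes the product of two signs. Such a system is solvable unless the prescribed products along some closed walk multiply to $-1$. Hence there are ordered adjacent pairs $\alpha_0,\alpha_1,\dots,\alpha_\ell=\alpha_0$, with $\ell\ge1$, and binary functions $f_1,\dots,f_\ell$, each a member of $\Gamma$ or the transpose of one, such that
\begin{equation}\label{eq:odd}
\prod_{t=1}^{\ell}\Delta f_t(\alpha_{t-1},\alpha_t)<0 .
\end{equation}

In the games that we build, each player $i$ has one of the pairs $\alpha_t$ as her \emph{type}. For this pair, Lemma~\ref{lem:adj}(b) gives a vector $p_i$ with a set $S_i$ of maximizers. When she plays in $S_i$ she has a spin $\sigma_i\in[-1,1]$, and both extreme spins are available to her.

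A \emph{link} of index $t$ is a relationship with payoff $f_t$ between players of types $\alpha_{t-1}$ and $\alpha_t$. On $S_i\times S_j$ its payoff is affine in each spin. The coefficient of $\sigma_i\sigma_j$ is $J_e=w_e\Delta f_t(\alpha_{t-1},\alpha_t)/4$. We may choose $|J_e|$ freely, but not its sign. A \emph{wire} is a path of links whose indices run through $1,\dots,\ell$ an odd number of times. Its ends have type $\alpha_0$, and by~\eqref{eq:odd} the signs of its links multiply to $-1$.

\begin{lemma}\label{lem:spin}
Given a network of links and rational numbers $\beta_i$, one can add unary relationships in polynomial time with the following effect. Every best response of player $i$, and her strategy in every social optimum, lies in $S_i$. On $\prod_iS_i$, either one of the following forms can be imposed.
\begin{itemize}
\item[(i)] $u(s)=\sum_{e=\{i,j\}}J_e\sigma_i\sigma_j$ plus a constant.
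\item[(ii)] For each $i$, $u_i(s)=\sigma_iF_i$ plus terms that do not depend on $s_i$, where $F_i=\beta_i+\sum_{e=\{i,j\}}\gamma^e_iJ_e\sigma_j$.
\end{itemize}
\end{lemma}
\begin{proof}
If $i$ has type $(a,b)$, take a rational $v_i\in V$ with $v_i(b)-v_i(a)=2$. On $S_i$ it equals $\sigma_i$ plus a constant, and $p_i$ is constant there. Give player $i$ the unary payoff $Mp_i+\theta_iv_i$, where $\theta_i$ gives $\sigma_i$ the required linear coefficient in $u$ or in $u_i$. Since $p_i\in P^\circ$, this payoff lies in $P$ for large $M$, so it is a nonnegative rational combination of unary members of $\Gamma$. For large $M$, moving into $S_i$ from outside also strictly increases both $u_i$ and $u$, whatever the others play. An $M$ of polynomial bit length suffices for both purposes.
\end{proof}

\begin{theorem}\label{thm:hard}
Suppose that the anchored language $\Gamma$ is not locally supermodular, and let $\gamma>1$.
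\begin{itemize}
\item[(a)] Maximizing welfare is NP-hard, and some $\Gamma$-game has $\LP>\OPT$.
\item[(b)] It is NP-complete to decide whether a $\Gamma$-game with imbalance at most $\gamma$ has an equilibrium. Some ring game with imbalance at most $\gamma$ has none.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Given a graph, make each vertex a player of type $\alpha_0$, and replace each edge by a wire of $\ell$ links with $|J_e|=1$. Use form (i). The welfare is affine in each spin, so it has a maximum at which all spins are $\pm1$. The best contribution of a wire is $\ell$ if its ends have opposite spins and $\ell-2$ otherwise. Thus $\OPT$ is a known constant plus twice the size of a maximum cut.

For a triangle, $\OPT$ is $3\ell-2$ plus the constant of form (i). In the relaxation, let every spin be uniform on $\pm1$, and let every link be uniform on the two pairs with $J_e\sigma_i\sigma_j=1$. This gives $3\ell$ plus the same constant.

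(b) Membership in NP is clear. By decreasing $\gamma$ we may assume that it is finite and rational. A \emph{kernel} of a digraph is a set of vertices that contains a vertex exactly when it contains none of that vertex's out-neighbors. Deciding whether a digraph has a kernel is NP-complete~\cite[problem GT57]{GJ}.

Take a digraph on $N$ vertices. Put $\rho=(1+\gamma)/2$, and let $R$ be the least odd multiple of $\ell$ with $\rho^{R-1}>N$. Each vertex $x$ becomes a player of type $\alpha_0$ with $\beta_x=1-d_x$, where $d_x$ is its out-degree. For each out-neighbor $y$ of $x$, run a wire of $R$ links from $y$ to $x$, whose inner players have $\beta_i=0$. On its $t$-th link, choose the weight and shares so that $\gamma_i^e|J_e|$ equals $\rho^{t-R}$ at the end nearer to $x$ and $\rho^{t-R}/\gamma$ at the other end. The imbalance is $\gamma$.

All values of all the $F_i$ are multiples of $1/Q$ for an integer $Q$ of polynomial bit length. Add $1/(2Q)$ to every $\beta_i$, and use form (ii). This shift makes every $F_i$ nonzero and does not change the sign of any $F_i$ that was nonzero. The equilibria are now exactly the profiles in $\prod_iS_i$ with $\sigma_i=\operatorname{sign}F_i\in\{-1,1\}$ for all $i$. We compute these signs before the shift.

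For the inner player between links $t$ and $t+1$ we have $\rho^{t-R}>\rho^{t+1-R}/\gamma$. So she is stable exactly when her spin is her predecessor's spin times the sign of link $t$. When all inner players are stable, the wire from $y$ contributes $-\sigma_y$ to $F_x$. The wires that start at $x$ contribute less than $N\rho^{1-R}<1$ in absolute value. Therefore $F_x$ differs by less than $1$ from
\[
1-2\,\#\{\text{out-neighbors $y$ of $x$ with }\sigma_y=1\}.
\]
It follows that equilibria correspond to kernels, the kernel being $\{x:\sigma_x=1\}$. A directed triangle has no kernel and gives a ring game.
\end{proof}

Theorems~\ref{thm:exist} and~\ref{thm:lp} show that condition 4 of Theorem~\ref{thm:main} implies conditions 1 and 3, and condition 1 implies condition 2. By Theorem~\ref{thm:hard}, each of conditions 2 and 3 implies condition 4. These theorems also contain the complexity claims, so Theorem~\ref{thm:main} follows.

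\section{Discrete Preferences and Games without Anchors}\label{sec:apps}

\subsection{Metrics that Guarantee Stability}

Let $d$ be a rational metric on $D$. In a \emph{directed discrete preference game}, in the general form of~\cite{Lol}, player $i$ minimizes
\[
\sum_{c\in D}p_{ic}\,d(s_i,c)+\sum_{j\ne i}w_{ij}\,d(s_i,s_j),
\]
where all coefficients are nonnegative rationals and $w_{ij}$ need not equal $w_{ji}$. These are exactly the games of the anchored language $\Gamma_d$ consisting of $-d$ and the functions $-d(\cdot,c)$.

Let $I(a,b)=\{x:d(a,x)+d(x,b)=d(a,b)\}$. The metric is \emph{modular} if any three points $a,b,c$ have a \emph{median}, that is, a point of $I(a,b)\cap I(b,c)\cap I(a,c)$. The \emph{underlying graph} joins distinct $a,b$ when $I(a,b)=\{a,b\}$. A modular metric is \emph{orientable} if this graph can be oriented so that, on every $4$-cycle $x_1x_2x_3x_4$, the arc $x_1\to x_2$ forces $x_4\to x_3$. The class includes trees, grids, median graphs and the covering graphs of modular lattices.

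\begin{theorem}\label{thm:metric}
Fix a finite rational metric $d$. Every directed discrete preference game on $d$ has an equilibrium if and only if $d$ is orientable modular. In that case one can be found in polynomial time. Otherwise, deciding existence is NP-complete.
\end{theorem}

\emph{(Proof Sketch)} If we assume $\mathrm P\ne\mathrm{NP}$, this follows from Theorem~\ref{thm:main} and the classification in~\cite{Hirai,Karzanov}. Appendix~\ref{app:apps} gives a proof without that assumption. A smallest triple with no median is pairwise adjacent, and it cannot be validly oriented. Conversely, in an orientable modular metric Hirai's optimality criterion shows that adjacent points are comparable in his partial order, and this order gives a valid orientation. $\blacksquare$

\subsection{Removing the Anchors}

Without anchors, equilibria can exist for a trivial reason. Let $D=\{0,1,2\}$, and let $\Gamma$ contain one function, equal to $1$ at $(0,1)$ and $(1,0)$ and to $0$ elsewhere. The profile in which everyone plays $2$ is always an equilibrium, yet maximizing welfare is Max-Cut.

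The other direction survives. Following~\cite{TZ}, say that the basic LP \emph{solves} $\Gamma$ if it is exact for every nonnegatively weighted sum of members of $\Gamma$, including sums in which a variable is repeated within a term. Maximizing such sums is NP-hard for every other language~\cite{TZ}.

\begin{corollary}\label{cor:core}
Let $\Gamma$ be a language, anchored or not, that is solved by the basic LP. Then every $\Gamma$-game has an equilibrium, and one can be found in polynomial time.
\end{corollary}

The proof is in Appendix~\ref{app:apps}. By~\cite{KTZ}, the corollary applies for instance when the costs $-f$ are all bisubmodular, or all $k$-submodular, however these costs are shared.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:adj}]
(a) The maximizer can change only at a point $p$ that lies on a wall $H$. A small ball around $p$ lies in $P$ and meets no other wall, so the maximizer is constant on each of its two open halves. If these maximizers are $a\ne b$, then both are essential, and $R_a\cap R_b$ contains the intersection of the ball with $H$. As $R_a\cap R_b\subseteq H_{ab}$, its dimension is $k-1$. Along the segment, the value at $b$ minus the value at $a$ is affine and passes from negative to positive, which gives the inequality.

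(b) The rational polyhedron $R_a\cap R_b$ has full dimension in $H_{ab}$. Choose a rational $p$ in its relative interior that lies on no other wall. The $k$-dimensional polyhedra $R_a$ and $R_b$ lie on opposite sides of $H_{ab}$, and each contains a neighborhood of $p$ in $H_{ab}$. Their union therefore contains a ball around $p$. So $p\in P^\circ$, and every $v$ near $p$ is maximized at $a$ or at $b$.

Put $\sigma(a)=-1$. If $c\ne a$ maximizes $p$, then $p\in H_{ac}$, and hence $H_{ac}=H_{ab}$. Thus there is a rational $\theta$ with $v(c)-v(a)=\theta\,(v(b)-v(a))$ for all $v\in V$. Near $p$ we have $v(c)\le\max(v(a),v(b))$ on both sides of the wall, so $0\le\theta\le1$. Put $\sigma(c)=2\theta-1$.

(c) Take interior points $v_a$ of $R_a$ and $v_b$ of $R_b$. For small $\delta>0$, the segment from $p+\delta v_a$ to $p+\delta v_b$ lies in $P^\circ$, and all maximizers along it belong to $\{a,b\}$. Its ends have the unique maximizers $a$ and $b$. Apply (a) to a nearby generic translate.
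\end{proof}

\subsection{Proofs from Section~\ref{sec:lp}}\label{app:lp}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Fix a valid orientation, a $\Gamma$-game and $\delta>0$. We show that $\LP\le\OPT+(2n+1)\delta$.

We identify each strategy with its unit vector in $\R^D$ and extend each $f_e$ multilinearly to tuples of vectors. An \emph{arc vector} is a difference $b-a$, where $(a,b)$ is an arc. Since $\Gamma$ is anchored, local supermodularity says that
\begin{equation}\label{eq:pos}
f_e\ge0\quad\text{whenever two arguments are arc vectors and the others are strategies.}
\end{equation}

\medskip\noindent\textbf{Step 1: lifting the fractional solution.}
Take a rational optimal solution $(\lambda,\mu)$ of the relaxation, with common denominator $q$. For each player, fix a map $\tau_i:[q]\to D$ that takes each value $a$ exactly $q\mu_i(a)$ times. For each $e$, list tuples $z^1,\dots,z^q\in D^e$ so that each $z$ appears $q\lambda_e(z)$ times. By the marginal constraints, for each $i\in e$ there is a permutation $\pi_{e,i}$ of $[q]$ with $z^l_i=\tau_i(\pi_{e,i}(l))$ for all $l$.

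Let $G$ be the group of unitary $q\times q$ matrices, with Haar probability measure and the Frobenius distance. Both are invariant under left and right multiplication. Let $\Pi_{e,i}\in G$ send the $l$-th basis vector to the $\pi_{e,i}(l)$-th. For $g\in G$, let $\iota(g)$ be the row containing the entry of largest modulus in the first column of $g$. This index is defined almost everywhere, is uniform on $[q]$, and satisfies $\iota(\Pi_{e,i}g)=\pi_{e,i}(\iota(g))$. So the functions $y_i=\tau_i\circ\iota$ satisfy
\begin{equation}\label{eq:lift}
\sum_e w_e\int_G f_e\big((y_i(\Pi_{e,i}g))_{i\in e}\big)\,dg=\LP .
\end{equation}

\medskip\noindent\textbf{Step 2: a continuous game.}
Choose a closed $k$-dimensional ball $Y\subset P^\circ$ whose members have all entries in $[-\delta,\delta]$. Let $\Omega=G\times Y$ carry the product of Haar measure and the uniform distribution. We write $(g,\eta)$ for its points, and $\E$ and $\Pr$ refer to this measure.

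Let $K:G\to(0,\infty)$ be a Lipschitz function with integral $1$. For bounded measurable $X:\Omega\to\R^D$, define
\[
(T_{e,i}X)(g)=\E_{(g',\eta)}\big[K(g'g^{-1}\Pi_{e,i}^{-1})\,X(g',\eta)\big].
\]
Regard $y_i$ as a function on $\Omega$ that ignores $\eta$. As $K$ concentrates at the identity, $T_{e,i}y_i$ tends to $y_i(\Pi_{e,i}\,\cdot)$ in $L^1(G)$. We fix $K$ so that this replacement changes the left side of~\eqref{eq:lift} by at most $\delta$. For example, take $K$ proportional to $\exp(-M\|g-I\|)$ with $M$ large.

A \emph{population} is a tuple $x=(x_i)$ of measurable maps from $\Omega$ to the probability simplex in $\R^D$. Its value is
\[
\Phi(x)=\sum_i\E\langle\eta,x_i\rangle+\sum_e w_e\int_G f_e\big((T_{e,i}x_i(g))_{i\in e}\big)\,dg .
\]
The populations form a closed, bounded, convex subset of an $L^2$ space, so they are weakly sequentially compact. Weak convergence of $x_i$ gives bounded pointwise convergence of $T_{e,i}x_i$, and hence convergence of $\Phi$. Therefore $\Phi$ has a maximizer $x$, and
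\begin{equation}\label{eq:lower}
\Phi(x)\ge\Phi(y)\ge\LP-(n+1)\delta .
\end{equation}
From now on, implied constants may depend on everything chosen so far.

\medskip\noindent\textbf{Step 3: every copy plays a best response.}
No player occurs twice in a relationship, so $\Phi$ is affine in each $x_i$. It equals $\E\langle\varphi_i(g)+\eta,\,x_i(g,\eta)\rangle$ plus terms free of $x_i$, where
\[
\varphi_i(g')=\sum_{e\ni i}w_e\int_G K(g'g^{-1}\Pi_{e,i}^{-1})\,f_e\big(\cdot\,,(T_{e,j}x_j(g))_{j\ne i}\big)\,dg .
\]
The map $\varphi_i$ is Lipschitz because $K$ is. Its values are nonnegative combinations of unary members of $\Gamma$, so $\varphi_i(g)+\eta\in P^\circ$. Almost surely this vector lies on no wall. By the maximality of $x$, it follows that $x_i(g,\eta)$ is almost surely a single strategy, namely the unique maximizer of $\varphi_i(g)+\eta$.

A slab of width $2\rho$ meets $Y$ in volume $O(\rho)$. Different walls are not parallel, so two such slabs parallel to different walls have a common part of volume $O(\rho^2)$ in $Y$. Uniformly in $v\in V$, we thus have
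\begin{equation}\label{eq:slab}
\begin{aligned}
\Pr_\eta[\,v+\eta\text{ is within $\rho$ of a wall}\,]&=O(\rho),\\
\Pr_\eta[\,v+\eta\text{ is within $\rho$ of two different walls}\,]&=O(\rho^2).
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 4: a small translation.}
Let $t\in G$, put $\varepsilon=\|t-I\|$, and define $x'_i(g,\eta)=x_i(gt,\eta)$. A change of variables gives $(T_{e,i}x_i')(g)=(T_{e,i}x_i)(gt)$. Hence
\[
\Phi(x')=\Phi(x)\qquad\text{and}\qquad \E x_i'=\E x_i .
\]
The strategies $x_i$ and $x_i'$ are the maximizers at the ends of the segment from $\varphi_i(g)+\eta$ to $\varphi_i(gt)+\eta$. This segment lies in $P^\circ$ and has length $O(\varepsilon)$, and almost surely its ends lie on no wall. If it meets no wall, then $x_i=x_i'$. If it meets just one, then $x_i$ and $x'_i$ are equal or adjacent, by Lemma~\ref{lem:adj}(a). By~\eqref{eq:slab}, they differ with probability $O(\varepsilon)$, and they are distinct and non-adjacent with probability $O(\varepsilon^2)$.

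Let $A_i=x_i'-x_i$ where $(x_i,x_i')$ is an arc, and $A_i=0$ elsewhere. Let $B_i=x_i-x_i'$ where $(x_i',x_i)$ is an arc, and $B_i=0$ elsewhere. Define $C$ by
\[
x'-x=A-B+C .
\]
Each value of $A_i$ or $B_i$ is zero or an arc vector. With the norm $\|X\|=\sum_i\E|X_i|_1$, we have
\begin{equation}\label{eq:sizes}
\|A\|,\|B\|=O(\varepsilon),\qquad\|C\|=O(\varepsilon^2),\qquad \E A_i-\E B_i=-\E C_i=O(\varepsilon^2).
\end{equation}

\medskip\noindent\textbf{Step 5: the second-order terms are negligible.}
Since $K$ is bounded, $\sup_g|T_{e,i}X_i(g)|_1=O(\|X\|)$. For $\|X\|=O(1)$, multilinearity gives
\begin{equation}\label{eq:taylor}
\Phi(x+X)=\Phi(x)+\cL(X)+\tfrac12\cQ(X,X)+O(\|X\|^3).
\end{equation}
Here $\cL(X)=\sum_i\E\langle\varphi_i(g)+\eta,X_i\rangle$, and $\cQ$ is the symmetric bilinear form
\[
\cQ(X,X')=\sum_e w_e\sum_{\substack{i,j\in e\\ i\ne j}}\E\Big[K_e\cdot f_e\big(X_i(\omega_i),X'_j(\omega_j),(x_l(\omega_l))_{l\ne i,j}\big)\Big].
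\]
The inner sum is over ordered pairs, and each argument of $f_e$ is put in its player's position. The points $\omega_l=(g_l,\eta_l)$, for $l\in e$, are independent samples from $\Omega$, and
\[
K_e=\int_G\prod_{l\in e}K(g_lg^{-1}\Pi_{e,l}^{-1})\,dg
\]
lies between two positive constants.

Let $\cQ_0$ be the same form with every $K_e$ replaced by $1$. Both forms are $O(\|X\|\|X'\|)$. By independence, $\cQ_0$ is a bilinear function of the means $\E X_i$ and $\E X'_j$ alone. By~\eqref{eq:pos}, there is a constant $\kappa$, independent of $t$, such that
\begin{equation}\label{eq:compare}
0\le\kappa^{-1}\cQ_0(X,X')\le\cQ(X,X')\le\kappa\,\cQ_0(X,X')\qquad\text{for }X,X'\in\{A,B\}.
\end{equation}

Both $x+A$ and $x'-A=x-B+C$ are populations, since they arise from $x$ and $x'$ by exchanging some of their values. As $x$ and $x'$ are maximizers, \eqref{eq:sizes} and~\eqref{eq:taylor} give
\begin{align*}
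0&\ge\Phi(x+A)+\Phi(x-B+C)-\Phi(x)-\Phi(x+A-B+C)\\
&=-\cQ(A,-B+C)+O(\varepsilon^3)\ =\ \cQ(A,B)+O(\varepsilon^3).
\end{align*}
By~\eqref{eq:compare}, both $\cQ(A,B)$ and $\cQ_0(A,B)$ are $O(\varepsilon^3)$. The means of $A$ and $B$ are $O(\varepsilon)$ and differ by $O(\varepsilon^2)$. So $\cQ_0(A,A)$ and $\cQ_0(B,B)$ differ from $\cQ_0(A,B)$ by $O(\varepsilon^3)$. Using~\eqref{eq:compare} again, $\cQ(A,A)$ and $\cQ(B,B)$ are $O(\varepsilon^3)$. All terms involving $C$ are $O(\varepsilon^3)$ by~\eqref{eq:sizes}, and we conclude that
\begin{equation}\label{eq:small}
\cQ(x'-x,x'-x)=O(\varepsilon^3).
\end{equation}

\medskip\noindent\textbf{Step 6: the maximizer is constant on $G$.}
Since $\Phi(x')=\Phi(x)$, equations~\eqref{eq:taylor} and~\eqref{eq:small} give $\cL(x'-x)=O(\varepsilon^3)$. Put
\[
r_i=\langle\varphi_i(g)+\eta,\ x_i-x_i'\rangle .
\]
By Step 3, $r_i\ge0$ almost surely, and $\sum_i\E r_i=-\cL(x'-x)=O(\varepsilon^3)$. Markov's inequality gives $\Pr[r_i>\varepsilon^{3/2}]=O(\varepsilon^{3/2})$. If $x_i\ne x_i'$ and $r_i\le\varepsilon^{3/2}$, then $\varphi_i(g)+\eta$ is within $O(\varepsilon^{3/2})$ of a wall. With~\eqref{eq:slab}, this yields
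\begin{equation}\label{eq:holder}
\Pr[\,x_i(gt,\eta)\ne x_i(g,\eta)\,]=O(\|t-I\|^{3/2})\qquad\text{uniformly in }t\in G .
\end{equation}

By diagonalization, any $t\in G$ has an $M$-th root in $G$ at distance $O(1/M)$ from the identity. Apply~\eqref{eq:holder} to this root $M$ times, using the invariance of Haar measure. The probability in~\eqref{eq:holder} is then at most $M\cdot O(M^{-3/2})$ for every $M$, so it is zero.

If $t$ is itself Haar distributed, then $g$ and $gt$ are independent. Hence $\E_\eta x_i(g,\eta)$ is almost everywhere equal to a fixed distribution $\nu_i$ on $D$. It follows that $T_{e,i}x_i\equiv\nu_i$, and
\[
\Phi(x)\le n\delta+\sum_e w_ef_e\big((\nu_i)_{i\in e}\big)\le n\delta+\OPT,
\]
because the sum is the expected welfare when the players draw their strategies independently from the $\nu_i$. Together with~\eqref{eq:lower}, this gives $\LP\le\OPT+(2n+1)\delta$. As $\delta$ was arbitrary, $\LP=\OPT$.

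Finally, fixing the strategy of one player leaves the welfare function of a smaller $\Gamma$-game, up to an additive constant. We can therefore fix the players one at a time, solving the relaxation to find a strategy that preserves the optimal value.
\end{proof}

\subsection{Proofs from Section~\ref{sec:apps}}\label{app:apps}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
By Theorem~\ref{thm:main}, it suffices to show that $\Gamma_d$ is locally supermodular exactly when $d$ is orientable modular. Each point $c$ is the unique maximizer of $-d(\cdot,c)$. So every point is essential, and the vector $p$ of Lemma~\ref{lem:adj}(b) has no maximizers other than $a$ and $b$. With Lemma~\ref{lem:adj}(c), we see that $a,b$ are adjacent exactly when they are the only minimizers of a nonnegative combination $F$ of the functions $d(\cdot,c)$. In particular, the edges of the underlying graph are adjacent pairs.

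\emph{Orientable modular metrics are locally supermodular.} Hirai~\cite{Hirai} defines a partial order from the orientation of the underlying graph, and calls certain pairs $(a,b)$ with $a$ below $b$ \emph{Boolean}. We use two consequences of his theorem that $d$ is L-convex (see also~\cite[Lemma~8, Theorems~9 and~10]{DK}).
\begin{itemize}
\item If $F$ is a nonnegative combination of the functions $d(\cdot,c)$ and $a$ does not minimize $F$, then $F(b)<F(a)$ for some $b$ such that $(a,b)$ or $(b,a)$ is Boolean.
\item If $(a,b)$ and $(a',b')$ are Boolean, then $d(a,a')+d(b,b')\le d(a,b')+d(b,a')$. This is the submodular inequality for $(a,b')$ and $(b,a')$, whose meet and join are $(a,a')$ and $(b,b')$.
\end{itemize}
Let $a,b$ be the only minimizers of $F$. For small $\delta>0$, the only point better than $a$ under $F+\delta d(\cdot,b)$ is $b$. So $(a,b)$ or $(b,a)$ is Boolean, and we orient the pair accordingly. The second fact says that this orientation is valid.

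\emph{Local supermodularity implies modularity.} Suppose that some triple has no median. Following Karzanov~\cite{Karzanov}, take such a triple $a,b,c$ of least perimeter. Its three triangle inequalities are strict. Also $I(a,b)\cap I(a,c)=\{a\}$. Indeed, any other point $a'$ of this set gives a triple $a',b,c$ of smaller perimeter, whose median would be a median of $a,b,c$.

Let $x\in I(a,b)$. If $b\notin I(x,c)$, then the triple $x,a,c$ has smaller perimeter. Its median lies in $I(a,x)\cap I(a,c)=\{a\}$, so $a\in I(x,c)$. In either case, with $t=d(x,a)$,
\[
d(x,c)=\min\{t+d(a,c),\ d(a,b)-t+d(b,c)\}.
\]
Put $\theta=(d(b,c)-d(a,c))/d(a,b)\in(-1,1)$. On $I(a,b)$ we obtain
\[
d(x,c)-\theta\, d(x,a)=d(a,c)+\min\{(1-\theta)t,\ (1+\theta)(d(a,b)-t)\},
\]
which is smallest exactly at $a$ and $b$. For large $M$, these are therefore the only minimizers on $D$ of $(M-\theta)d(\cdot,a)+Md(\cdot,b)+d(\cdot,c)$. So $a,b$ are adjacent, and by symmetry so are the other two pairs. Any orientation of the three pairs contains a path, say $a\to b\to c$. The mixed difference of $-d$ on these two arcs is $d(a,c)-d(a,b)-d(b,c)<0$, so no orientation is valid.

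\emph{A valid orientation shows that $d$ is orientable.} Let $x_1x_2x_3x_4$ be a $4$-cycle of the underlying graph. A median of $x_1,x_2,x_3$ lies in $\{x_1,x_2\}\cap\{x_2,x_3\}$, so it is $x_2$, and $d(x_1,x_3)>d(x_2,x_3)$. In the same way $d(x_2,x_4)>d(x_1,x_4)$. The mixed difference of $-d$ on $(x_1,x_2)$ and $(x_3,x_4)$ is thus negative. Hence $x_1\to x_2$ forces $x_4\to x_3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:core}]
Choose a minimal $D'\subseteq D$ such that every nonnegatively weighted sum of members of $\Gamma$ has a maximizer with all values in $D'$. Let $\Gamma'$ be the restriction of $\Gamma$ to $D'$. Restriction preserves $\OPT$ and does not increase $\LP$, so the basic LP solves $\Gamma'$. By minimality, for each $a\in D'$ some instance of $\Gamma'$ uses $a$ in every optimal solution. Thus $\Gamma'$ is a \emph{core}~\cite[Lemma~6]{TZ}.

A core solved by the basic LP has a binary symmetric idempotent fractional polymorphism~\cite[Corollary~1]{TZ}. By idempotence, this is also a fractional polymorphism of the anchored closure of $\Gamma'$, so the basic LP solves that closure~\cite[Theorem~4]{TZ}. By Theorem~\ref{thm:main}, we can compute an equilibrium of any $\Gamma$-game restricted to $D'$. It remains to exclude profitable deviations to $D\setminus D'$.

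For any nonnegative weights $y_{f,z}$, consider $\sum_{f,z}y_{f,z}f(\psi(z))$ as a function of a map $\psi:D\to D$, applied coordinatewise. This is an instance with one variable for each element of $D$. So some $\psi:D\to D'$ does at least as well as the identity. By the minimax theorem, there is a random map $\psi:D\to D'$ with
\begin{equation}\label{eq:retract}
\E f(\psi(z))\ge f(z)\qquad\text{for all $f\in\Gamma$ and all tuples $z$.}
\end{equation}
Since $\Gamma'$ is a core, every $\psi$ in the support is injective on $D'$~\cite[Lemma~6]{TZ}, and so permutes $D'$. Consider an orbit of tuples over $D'$ under the finite group that these permutations generate. By~\eqref{eq:retract}, the set of maximizers of $f$ in the orbit is closed under every generator. Hence $f$ is constant on the orbit.

We may therefore replace each $\psi$ by $(\psi|_{D'})^{-1}\circ\psi$. This preserves~\eqref{eq:retract}, and now every $\psi$ fixes $D'$ pointwise. If all other players use strategies in $D'$, then~\eqref{eq:retract} gives $u_i(a,s_{-i})\le\E\, u_i(\psi(a),s_{-i})$ for every $a\in D$. So an equilibrium of the restricted game is an equilibrium of the original game.
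\end{proof}

\end{document}
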